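# Optimal-Size Nonnegative Gaussian-Mixture Kernels for Lévy Models via Gaussian Factor Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many components a simplex-constrained Gaussian mixture needs to approximate a Lévy transition density on $\mathbb R^d$. Suppose the characteristic function (CF) decays at least like $e^{-c|\eta|^\alpha}$, $0<\alpha\le2$, and the tails at least like $e^{-c|y|^\gamma}$, $0<\gamma\le 1$. Then $O(\log^{d/\alpha+d/\gamma}(1/\varepsilon))$ components give accuracy $\varepsilon$ in every $L_p$, with weights obtained from one discrete Fourier transform. This order is optimal in the worst case, even against signed weights and arbitrary covariances. The key step shows that a sum of $n$ independent vectors satisfying Cramér's condition is, after smoothing, exponentially close to a law with a Gaussian factor of variance proportional to $n$. We also find the sharp order of the component widths and show that infinite divisibility cannot be dropped. As an application, we obtain the network size that is left unspecified in a recent monotone scheme for mean–CVaR optimization.

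## 1. Introduction

Monotone integration schemes for stochastic control need a nonnegative transition kernel, whereas many models supply only a CF. Dang and Zhou [5] bridge this gap for mean–CVaR problems by fitting a Gaussian mixture to the CF. The underlying network of Du and Dang [7] allows signed weights, but in [5] the weights must lie on the probability simplex. The convergence analysis there assumes that each training tolerance is met by a network of some size, which is not estimated [5, Remark 4.6]. This raises a basic question: how large must the network be, and how much of its size is due to the simplex constraint?

With signed weights, one can divide the CF by a narrow Gaussian and discretize the result. With nonnegative weights there is an obstruction. A mixture whose covariances are all at least $\sigma^2I$ has the normal law $N(0,\sigma^2I)$ as a convolution factor. Pure-jump models such as the normal inverse Gaussian (NIG) and CGMY laws have no such factor. The usual way to create one is to replace the small jumps by a Brownian motion [1, 3], but this matches only two cumulants and leads to algebraic error bounds.

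Existing results for nonnegative mixtures avoid the obstruction by hypothesis. Ma, Wu and Yang [13, Theorem 2] treat univariate targets that already have a Gaussian factor. They prove the sharp order $\log^{1/2+1/\gamma}(1/\varepsilon)$ for location mixtures with that same variance, and they point to lower bounds for location–scale mixtures as an open difficulty. Kruijer, Rousseau and van der Vaart [11] obtain algebraic rates when the log-density is smooth. Scricciolo [17, Section 4.2] obtains polylogarithmic sizes for univariate analytic densities that are strictly positive, have monotone tails, and satisfy a summability condition on all ratios $g^{(j)}/g$. A Lévy density need not be analytic or positive, and its tails need not be monotone. For signed sums, rates are known for Besov classes [9] and for piecewise analytic functions on an interval [6]. Positive Fourier-trained mixtures have also been used for density estimation from data [4].

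Our main contribution is to show that, for Lévy laws, the simplex constraint does not change the worst-case order. With or without it, the required number of components is
$$
N\asymp\big(\log\tfrac1\varepsilon\big)^{d/\alpha+d/\gamma}.
$$
The upper bound holds in every dimension and needs no Brownian part or regularity of the Lévy measure. The lower bound holds for a single law at all small $\varepsilon$, with unrestricted means, covariances and real weights. For $d=1$ and $\alpha=2$, it shows that the rate in [13] cannot be improved by freeing the variances or the signs.

A second contribution is the probabilistic result behind the upper bound (Theorem 3.4). It extracts a Gaussian factor of the largest possible order from an $n$-fold convolution, with exponentially small error. It requires no moments, and its constants depend only on the dimension.

We then apply these results to the scheme in [5]. For a two-dimensional (2D) Lévy model with exponential tails, $O(\log^{2+2/\alpha}(1/h))$ components suffice at mesh size $h$. Our lower bound concerns the worst case, and a particular parametric model may need fewer components.

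## 2. Modelling

**Increment law and Fourier transform.** Fix the time step, and let $g$ be the density of the one-step increment in $\mathbb R^d$. We write $\mathfrak F f(\eta)=\int e^{i\eta\cdot y}f(y)\,dy$, with the same notation for measures, and set $G=\mathfrak Fg$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on $g$ and on other fixed parameters, but not on the accuracy parameters $n,m,\varepsilon,h$.

**Gaussian sums and mixtures.** Let $\phi(\cdot;\mu,\Sigma)$ be the normal density, and put $\phi_\sigma=\phi(\cdot;0,\sigma^2I)$. A *Gaussian sum of size $N$* is
$$
\widehat g=\sum_{j=1}^N\beta_j\,\phi(\cdot;\mu_j,\Sigma_j),\qquad \beta_j\in\mathbb R,\quad \mu_j\in\mathbb R^d,\quad \Sigma_j\succ0 .
$$
It is a *mixture* if $\beta_j\ge0$ and $\sum_j\beta_j=1$. Let $N_p^\pm(g,\varepsilon)$ be the least size of a Gaussian sum with $\|g-\widehat g\|_p\le\varepsilon$, and let $N_p^+(g,\varepsilon)$ be the least size of such a mixture. Clearly $N_p^\pm\le N_p^+$.

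**Assumption 2.1 (Lévy kernels).**

- **(L1)** (Divisibility.) The law with density $g$ is infinitely divisible.
- **(L2)** (Fourier decay.) For some $\alpha\in(0,2]$, $c_0>0$ and $R_0\ge1$, we have $|G(\eta)|\le e^{-c_0|\eta|^\alpha}$ when $|\eta|\ge R_0$.
- **(L3)** (Spatial decay.) For some $\gamma\in(0,1]$ and $\lambda>0$, we have $\int e^{\lambda|y|^\gamma}g(y)\,dy<\infty$.

For lower bounds we also use the reverse of (L2):

- **(L4)** For some $C_0>0$, we have $|G(\eta)|\ge e^{-C_0|\eta|^\alpha}$ when $|\eta|\ge R_0$.

**Remark 2.1 (Examples).** Condition (L2) is condition (A4) of [5]. All four conditions hold, with $\gamma=1$, in the following cases:

- Merton and Kou models with nondegenerate diffusion, where $\alpha=2$;
- NIG models, where $\alpha=1$;
- models with independent CGMY coordinates of index $Y\in(0,2)$, where $\alpha=Y$.

In particular, (L1)–(L4) can be satisfied for every $d$, $\alpha$ and $\gamma$.

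Under (L1), $G$ has no zeros, and $g$ is the time-one law of a convolution semigroup whose time-$t$ CF has modulus $|G|^t$ [16, Section 7]. We also need one consequence of (L3). If $f\ge0$ and $\int f\le1$, then splitting at $|y|=n^{1/\gamma}$ gives
$$
\|g-f\|_1\le2\int(g-f)^+\le Cn^{d/(2\gamma)}\|g-f\|_2+Ce^{-\lambda n},\qquad n\ge1. \tag{2.1}
$$

## 3. Gaussian factor extraction

We first extract a binomial factor from a convolution product, and then a Gaussian factor from the binomial one.

### 3.1 Binomial factors

For $r>0$ and the coordinate vectors $e_i$, define
$$
S_if(y)=\tfrac12\big(f(y-re_i)+f(y+re_i)\big).
$$
This operator adds an independent fair step $\pm re_i$, and its Fourier multiplier is $\cos(r\eta_i)$. The next lemma is an $L_2$ form of the Bernoulli part decomposition of Mineka [15] and McDonald [14].

**Lemma 3.1 (One step).** Every nonnegative $F\in L_2(\mathbb R^d)$ can be written as $F=S_iF_1+F_2$, where $F_1,F_2\ge0$ and
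$$
\|F_1\|_2\le\sqrt2\,\|F\|_2,\qquad \|F_2\|_2\le\|F(\cdot+re_i)-F(\cdot-re_i)\|_2 .
$$

*Proof.* Let $A=\{y:y_i\in[0,2r)+4r\mathbb Z\}$, so that $A-re_i$ and $A+re_i$ partition $\mathbb R^d$. Put $F_\pm=F(\cdot\pm re_i)$ and $F_1=2\cdot\mathbf 1_A\min(F_+,F_-)$. For $x\in A$, the function $S_iF_1$ takes the value $\min(F_+(x),F_-(x))$ at both points $x\pm re_i$. Hence $F_2:=F-S_iF_1\ge0$ and $\|F_2\|_2^2=\int_A|F_+-F_-|^2$. Finally, $\|F_1\|_2^2\le2\int_A(F_+^2+F_-^2)=2\|F\|_2^2$. ∎

The classical method applies this splitting to each summand, which must therefore overlap substantially with its own translate. A bound on the CF does not guarantee such overlap. We apply the splitting to the running sum instead. At each step, a piece either acquires a factor $S_i$ or loses most of its $L_2$ norm. This alternative is similar in spirit to the entropy-growth arguments of Hochman [10].

**Lemma 3.2 (Binomial factor).** Let $\theta=3^{1-d}/16$, $\Omega>0$, $r=\theta/(2\Omega)$ and $m\ge1$. Let $f\in L_2$ be a probability density, and let $\nu_1,\dots,\nu_{2dm}$ be probability measures with $|\mathfrak F\nu_j(\eta)|\le\theta/2$ for $|\eta|\ge\Omega$. Then
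$$
f*\nu_1*\dots*\nu_{2dm}=S_1^m\cdots S_d^m\,u+v,\qquad u,v\ge0,\qquad \|v\|_2\le d\,e^{-m}\|f\|_2 .
$$

*Proof.* Considering $|\eta|<\Omega$ and $|\eta|\ge\Omega$ separately shows that $2|\sin(r\eta_i)|\,|\mathfrak F\nu_j(\eta)|\le\theta$ for all $\eta$. By Lemma 3.1 and Plancherel's theorem, every nonnegative $w\in L_2$ therefore satisfies
$$
w*\nu_j=S_iw_1+w_2,\qquad w_1,w_2\ge0,\qquad \|w_1\|_2\le\sqrt2\|w\|_2,\qquad\|w_2\|_2\le\theta\|w\|_2 .
$$

Convolve $w$ successively with $2m$ of the measures, and split every piece at every step. Since $S_i$ commutes with convolution, we obtain $4^m$ terms. Exactly $\binom{2m}{k}$ of them have received $k$ factors. Each of these has the form $S_i^k\widetilde w$ with $\widetilde w\ge0$ and $\|\widetilde w\|_2\le2^{k/2}\theta^{2m-k}\|w\|_2$.

Convolution with a probability measure does not increase the $L_2$ norm. Thus the terms with $k\ge m$ sum to $S_i^mw'$, where $w'\ge0$ and
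$$
\|w'\|_2\le(\sqrt2+\theta)^{2m}\|w\|_2\le3^m\|w\|_2 .
$$
The remaining terms are nonnegative and have total norm at most
$$
(4\sqrt2\,\theta)^m\|w\|_2\le e^{-m}3^{(1-d)m}\|w\|_2 .
$$

Carry this out for $i=1,\dots,d$, using $2m$ new measures in each round. Start with $w=f$, and pass $w'$ to the next round. Round $i$ starts from a function of norm at most $3^{(i-1)m}\|f\|_2$, so its remainder has norm at most $e^{-m}\|f\|_2$. The factors already extracted and the measures not yet used do not increase that norm. Summing the $d$ remainders gives $v$. ∎

### 3.2 From binomial to Gaussian factors

**Lemma 3.3 (Low-frequency factorization).** Let $T=1/5$. There are absolute constants $c,C>0$ and probability measures $\pi_m$ on $\mathbb R$ such that
$$
\big|\cos^mt-e^{-mt^2/4}\,\mathfrak F\pi_m(t)\big|\le Ce^{-cm},\qquad |t|\le T,\quad m\ge1 .
$$

Appendix A proves this by a saddle-point computation.

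**Theorem 3.4 (Gaussian factor under Cramér's condition).** There are constants $c_*,c,C>0$, depending only on $d$, with the following property. Let $f\in L_2(\mathbb R^d)$ be a probability density, let $\Omega>0$, and let $\nu_1,\dots,\nu_n$ be probability measures such that
$$
|\mathfrak F\nu_j(\eta)|\le e^{-1}\qquad\text{for }|\eta|\ge\Omega .
$$
Put $\sigma=c_*\sqrt n/\Omega$. Then some nonnegative measure $\rho$ of mass at most one satisfies
$$
\|f*\nu_1*\dots*\nu_n-\phi_\sigma*\rho\|_2\le Ce^{-cn}\big(\|f\|_2+\Omega^{d/2}\big).
$$

*Proof.* Write $F=f*\nu_1*\dots*\nu_n$. With $\theta$ and $r$ as in Lemma 3.2, let $k=\lceil\log(2/\theta)\rceil$ and $m=\lfloor n/(2dk)\rfloor$. If $m=0$, then $n$ is bounded in terms of $d$, and $\rho=0$ works.

Otherwise $m\ge n/(4dk)$. Form $2dm$ groups of $k$ measures, and absorb the unused measures into $f$. Lemma 3.2 gives
$$
F=S_1^m\cdots S_d^mu+v,\qquad \int u\le1,\qquad \|v\|_2\le de^{-m}\|f\|_2 .
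$$
Let $\rho_0$ be the convolution of $u$ with the image of $\pi_m^{\otimes d}$ under $y\mapsto ry$. Put $\sigma_0^2=mr^2/2$.

The cube $Q=\{|\eta|_\infty\le T/r\}$ has volume $C\Omega^d$. On it, Lemma 3.3 gives
$$
|\mathfrak F(F-v)-\mathfrak F(\phi_{\sigma_0}*\rho_0)|\le Ce^{-cm}.
$$
Since $T/r\ge\Omega$, we have $|\mathfrak FF|\le e^{-n}|\mathfrak Ff|$ outside $Q$. Moreover,
$$
\int_{Q^c}|\mathfrak F(\phi_{\sigma_0}*\rho_0)|^2\le\int_{Q^c}e^{-mr^2|\eta|^2/2}\,d\eta\le C\Omega^de^{-mT^2/4}.
$$
Plancherel's theorem now yields the asserted bound for $\phi_{\sigma_0}*\rho_0$. Finally, $\sigma_0\ge\sigma$ if $c_*^2=\theta^2/(32dk)$, and the excess Gaussian variance can be absorbed into $\rho_0$. ∎

**Corollary 3.5 (Gaussian factor of a Lévy kernel).** Under Assumption 2.1, there are constants $\sigma_*,c_1>0$ and probability measures $\rho_n$ such that
$$
\|g-\phi_{\sigma_n}*\rho_n\|_1\le Ce^{-c_1n},\qquad \sigma_n=\sigma_*n^{1/2-1/\alpha},\qquad n\ge1 .
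$$

*Proof.* By (L2), the law at time $1/2$ has a density $f\in L_2$. Let $\nu$ be the law at time $1/(2n)$, so that $g=f*\nu^{*n}$. We have $|\mathfrak F\nu|=|G|^{1/(2n)}\le e^{-1}$ for
$$
|\eta|\ge\Omega:=\max\{R_0,(2/c_0)^{1/\alpha}\}\,n^{1/\alpha}.
$$
Theorem 3.4 and (2.1) give the estimate for a measure of mass at most one. Its mass defect is at most the $L_1$ error, and we place the missing mass at the origin. ∎

## 4. Transition kernel approximation

### 4.1 Description

The kernel is defined directly from $G$, and the measures $\rho_n$ enter only the analysis. Fix a small $\tau_*>0$. For $n\ge1$, set
$$
\Omega=n^{1/\alpha},\qquad \tau=\tau_*n^{1/2-1/\alpha},\qquad q=\lceil n^{1/\alpha+1/\gamma}\rceil,\qquad \mathcal I=\{-q,\dots,q\}^d,\qquad N=(2q+1)^d .
$$
The means are $\mu_k=\pi k/\Omega$, and the sampling frequencies are $\eta_l=2\Omega l/(2q+1)$. Define
$$
b_k=\frac1N\sum_{l\in\mathcal I}G(\eta_l)\,e^{\tau^2|\eta_l|^2/2}\,e^{-i\eta_l\cdot\mu_k},\qquad
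\beta_k=\frac{b_k^+}{\sum_{j\in\mathcal I}b_j^+},\qquad
\widehat g_n=\sum_{k\in\mathcal I}\beta_k\,\phi_\tau(\cdot-\mu_k). \tag{4.1}
$$
Since $\eta_l\cdot\mu_k=2\pi\,k\cdot l/(2q+1)$, the $b_k$ are computed by one discrete Fourier transform. They are real and sum to $G(0)=1$, so $\widehat g_n$ is a well-defined mixture. We write $\widehat G_n=\mathfrak F\widehat g_n$.

Deconvolving and then restoring positivity is also the plan followed in [11, 17]. Here Corollary 3.5 shows that the part removed is exponentially small.

### 4.2 Error decomposition

**Lemma 4.1 (Nonnegative trigonometric representation).** Under Assumption 2.1, fix $\tau_*>0$ with $\tau_*^2\le\min\{\sigma_*^2/2,\,c_1/d\}$. For each $n\ge1$ there are numbers $v_k\ge0$ such that
$$
\Big|G(\eta)\,e^{\tau^2|\eta|^2/2}-\sum_{k\in\mathcal I}v_ke^{i\eta\cdot\mu_k}\Big|\le Ce^{-cn},\qquad|\eta|_\infty\le\Omega. \tag{4.2}
$$

The error consists of a factorization term, an aliasing term and a truncation term. These are estimated in Appendix B.

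**Theorem 4.2 (Kernel error).** Under the hypotheses of Lemma 4.1, for all $n\ge1$ and each fixed $j\ge0$,
$$
\|G-\widehat G_n\|_\infty+\sup_{1\le p\le\infty}\|g-\widehat g_n\|_p\le Ce^{-cn},\qquad
\int|\eta|^j\,|G-\widehat G_n|\,d\eta\le C_je^{-cn}.
$$

*Proof.* Evaluate (4.2) at the nodes $\eta_l$ and invert the discrete Fourier transform. This gives $|b_k-v_k|\le Ce^{-cn}$. Because $v_k\ge0$, both $|b_k^+-v_k|$ and $b_k^-$ are at most $|b_k-v_k|$. Also,
$$
\sum_k|\beta_k-b_k^+|=\sum_kb_k^+-1=\sum_kb_k^- .
$$
As $N$ is polynomial in $n$, it follows that $\sum_k|\beta_k-v_k|\le Ce^{-cn}$. Multiplying (4.2) by $e^{-\tau^2|\eta|^2/2}$ then shows that $|G-\widehat G_n|\le Ce^{-cn}$ for $|\eta|_\infty\le\Omega$.

For $|\eta|_\infty>\Omega$, the identities $\tau^2\Omega^2=\tau_*^2n$ and $\Omega^\alpha=n$ give
$$
|\widehat G_n(\eta)|\le e^{-\tau_*^2n/4}e^{-\tau^2|\eta|^2/4},\qquad |G(\eta)|\le Ce^{-c_0n/2}e^{-c_0|\eta|^\alpha/2}.
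$$
Integrating these bounds against $|\eta|^j$ costs only a power of $n$, which proves both Fourier estimates. Fourier inversion gives the case $p=\infty$, Plancherel's theorem gives $p=2$, and (2.1) gives $p=1$. Interpolation gives the other values of $p$. ∎

## 5. Optimality

### 5.1 Number of components

We use Warren's method [18] of bounding nonlinear approximation from below by counting sign patterns. It applies because the Fourier transform of a Gaussian sum, sampled on a lattice, is a polynomial in suitable parameters. We first reduce every $L_p$ norm to a uniform fit of the CF.

**Lemma 5.1 (Reduction to the CF).** Suppose $\int|y|^2g\le M_2$. Let $\widehat g$ be a Gaussian sum of size $N$ with $\|g-\widehat g\|_p\le\varepsilon\le1$, where $1\le p\le\infty$. Then some Gaussian sum $\widetilde g$ of size $N$ satisfies
$$
\|G-\mathfrak F\widetilde g\|_\infty\le\big(M_2+(2\pi)^{d/2}\big)\,\varepsilon^{2/(d+2)} .
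$$

*Proof.* Let $s=\varepsilon^{-1/(d+2)}$ and $w(y)=e^{-|y|^2/(2s^2)}$. The product $\widetilde g=w\widehat g$ is a Gaussian sum of size $N$. We have $\|g-wg\|_1\le M_2s^{-2}$, and Hölder's inequality gives $\|w(g-\widehat g)\|_1\le(2\pi s^2)^{d/2}\varepsilon$. ∎

**Lemma 5.2 (Covering bound).** Let $D=1+2d+d(d+1)/2$, $q\ge2$, $t>0$, $0<\delta<1$ and $1\le N\le q^d/D$. Consider the vectors
$$
\big(\mathfrak F\widehat g(tk)\big)_{k\in\{0,\dots,q-1\}^d}
$$
whose entries have modulus at most $2$, where $\widehat g$ ranges over Gaussian sums of size $N$. They can be covered by at most $(400d^2q^{d+2}/\delta)^{DN}$ sets of diameter at most $2\delta$ in the maximum norm.

*Proof.* A term $\beta\phi(\cdot;\mu,\Sigma)$ contributes
$$
\beta\prod_{j}z_j^{k_j}\prod_{j\le l}\zeta_{jl}^{k_jk_l},\qquad z_j=e^{it\mu_j},\quad \zeta_{jj}=e^{-t^2\Sigma_{jj}/2},\quad \zeta_{jl}=e^{-t^2\Sigma_{jl}}\ \ (j<l),
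$$
where $\mu_j$ now denotes a coordinate of $\mu$. The real and imaginary parts of each entry are thus polynomials of degree at most $\Delta=(dq)^2$ in $DN$ real variables.

Subtract from these polynomials each threshold $j\delta$ with $|j|\le\lceil2/\delta\rceil$. This produces $s$ polynomials, where $DN\le s\le14q^d/\delta$. Warren's theorem, in the form [8, Corollary 2.1], states that $s\ge\ell$ real polynomials of degree at most $\Delta$ in $\ell$ variables realize at most $(8e\Delta s/\ell)^\ell$ sign vectors in $\{-1,0,1\}^s$. Two of our vectors with the same signs have real and imaginary parts within $\delta$ of each other. ∎

**Proposition 5.3 (Hard Lévy kernels).** Let $g_0$ satisfy (L1)–(L4). There is a compound Poisson law $\Pi$, of arbitrarily small intensity, such that $g=g_0*\Pi$ satisfies (L1)–(L4) with the same $\alpha,\gamma$, and
$$
N_p^\pm(g,\varepsilon)\ge c\,\big(\log\tfrac1\varepsilon\big)^{d/\alpha+d/\gamma}
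$$
for all $p\in[1,\infty]$ and all sufficiently small $\varepsilon$.

The proof, in Appendix C, chooses the jump intensities at random. We can now state the main result.

**Theorem 5.4 (Optimal network size).** Let $d\ge1$, $\alpha\in(0,2]$ and $\gamma\in(0,1]$.

(i) Every $g$ satisfying Assumption 2.1 has
$$
N_p^+(g,\varepsilon)\le C\big(\log\tfrac1\varepsilon\big)^{d/\alpha+d/\gamma},\qquad 1\le p\le\infty,\quad 0<\varepsilon<\tfrac12 .
$$

(ii) Some $g$ satisfying Assumption 2.1 has, for every $p\in[1,\infty]$,
$$
N_p^\pm(g,\varepsilon)\asymp N_p^+(g,\varepsilon)\asymp\big(\log\tfrac1\varepsilon\big)^{d/\alpha+d/\gamma}\qquad\text{as }\varepsilon\to0 .
$$

*Proof.* For (i), take $n=\lceil C\log(1/\varepsilon)\rceil$ in Theorem 4.2. For (ii), combine (i) with Proposition 5.3 and Remark 2.1. ∎

### 5.2 Component widths

The widths in (4.1) also have the optimal order. This holds for each individual law satisfying (L4) with $\alpha<2$.

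**Proposition 5.5 (Effect of a variance floor).** Let $g$ satisfy (L1)–(L4) with $\alpha<2$. Let $E(\sigma)$ be the infimum of $\|g-\widehat g\|_2$ over mixtures of any size with all $\Sigma_j\succeq\sigma^2I$. Then
$$
\log\frac1{E(\sigma)}\asymp\sigma^{-2\alpha/(2-\alpha)}\qquad\text{as }\sigma\to0 .
$$

*Proof.* To bound $E(\sigma)$ from above, apply Theorem 4.2 with the largest $n$ for which $\tau_*n^{1/2-1/\alpha}\ge\sigma$.

For the other direction, let $t=(4C_0/\sigma^2)^{1/(2-\alpha)}$. If $\sigma$ is small and $|\eta|\ge t$, every admissible mixture satisfies
$$
|\mathfrak F\widehat g(\eta)|\le e^{-\sigma^2|\eta|^2/2}\le e^{-2C_0|\eta|^\alpha}\le\tfrac12|G(\eta)| .
$$
Integrating over $t\le|\eta|\le2t$ and using Plancherel's theorem gives $E(\sigma)\ge c\,e^{-C_0(2t)^\alpha}$. ∎

**Remark 5.6 (Parameter bounds).** Theorem 4.1 of [5] asserts arbitrarily accurate $L_2$ approximation from a parameter set with fixed bounds. Those bounds impose a variance floor. For NIG and CGMY laws, Proposition 5.5 shows that the assertion can hold only if the bounds depend on $\varepsilon$. By (4.1), it suffices to take zero correlations, means of size $O(\log^{1/\gamma}(1/\varepsilon))$, and $\sigma_{\min}\asymp\log^{1/2-1/\alpha}(1/\varepsilon)$. No larger order of $\sigma_{\min}$ is possible while the correlations stay bounded away from $\pm1$.

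## 6. Mean–CVaR optimization

In this section $d=2$, and Assumption 2.1 holds with $\gamma=1$. At mesh size $h$, the convergence analysis in [5] uses three properties of the kernel: nonnegativity, a uniform error of order $h^{1+\kappa}$, and bounded derivatives up to order two. The training loss is the sample mean of $|\Delta|^2+|\mathrm{Re}\,\Delta|+|\mathrm{Im}\,\Delta|$, where $\Delta=G-\widehat G$.

**Corollary 6.1 (Size as a function of $h$).** Fix $\kappa\in(0,1)$. For each $h\in(0,\frac12)$, some mixture of the form (4.1), of size
$$
N(h)=O\big(\log^{2+2/\alpha}(1/h)\big),
$$
satisfies $\|g-\widehat g\|_\infty\le h^{1+\kappa}$ and has loss at most $3h^{1+\kappa}$ on every set of sample frequencies. Its derivatives up to order two are bounded uniformly in $h$. For the laws in Proposition 5.3, the uniform error bound requires this order of $N(h)$.

*Proof.* Take $n=\lceil C\log(1/h)\rceil$ in Theorem 4.2, using $j\le2$ for the derivatives. The last claim is Proposition 5.3 with $p=\infty$. ∎

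For the 2D Kou model used in [5], the size is therefore $O(\log^3(1/h))$.

The same order suffices for the control problem without localization, where the reward is unbounded. Let $Y_0,\dots,Y_{M-1}$ be independent with density $g$. Given contributions $q_m\ge0$, a floor $\underline w>0$ and feedback allocations $u_m\in[0,1]$, wealth evolves from $W_0\ge0$ by
$$
W_{m+1}=\max\{u_m(W_m+q_m),\underline w\}\,e^{Y_{m,1}}+\max\{(1-u_m)(W_m+q_m),\underline w\}\,e^{Y_{m,2}} .
$$
For a risk weight $\zeta>0$ and a level $\chi\in(0,1)$, the pre-commitment value is
$$
\mathcal V(g)=\sup_{w\ge0}\ \sup_{(u_m)}\ \mathbb E\Big[W_M+\zeta\Big(w+\tfrac1\chi\min(W_M-w,0)\Big)\Big].
$$

**Corollary 6.2 (Value error).** Put $\omega(y)=1+e^{y_1}+e^{y_2}$, and suppose that $\int\omega^pg<\infty$ for some $p>1$. For each $\varepsilon\in(0,\frac12)$, some mixture $\widehat g$ of size $O(\log^{2+2/\alpha}(1/\varepsilon))$ satisfies $|\mathcal V(g)-\mathcal V(\widehat g)|\le\varepsilon$.

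Appendix D contains the proof.

## 7. Generality and extensions

Theorem 4.2 uses (L1) only through Corollary 3.5. That corollary passes to finite convex combinations of kernels with common $\alpha$ and $\gamma$, on taking the smallest $\sigma_*$. The upper bounds therefore also hold for finite mixtures of Lévy laws.

Smoothness and decay alone are not enough, however. Ring-shaped densities are a familiar illustration of the benefit of negative weights [12], and the following version makes the benefit quantitative.

**Proposition 7.1 (Divisibility cannot be dropped).** Let $g$ be the density on $\mathbb R^2$ proportional to $(|y|^2-1)^2e^{-|y|^2/2}$. It satisfies (L2)–(L4) with $\alpha=2$ and $\gamma=1$. Nevertheless, for all small $\varepsilon$,
$$
N_\infty^\pm(g,\varepsilon)\le3,\qquad N_\infty^+(g,\varepsilon)\ge c\,\varepsilon^{-1/5}.
$$

*Proof.* The CF is $e^{-|\eta|^2/2}$ times a quadratic polynomial in $|\eta|^2$, which gives (L2) and (L4). Condition (L3) is clear. As $t\downarrow0$, the three-term Gaussian sum
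$$
\big(t^{-1}(1-e^{-t|y|^2})-1\big)^2e^{-|y|^2/2}
$$
converges uniformly to a positive multiple of $g$. This proves the first bound.

Now let a mixture of size $N$ have uniform error at most $\varepsilon$. Put $\delta=(N+1)^{-2}$, and take $N+1$ equally spaced points on the circle of radius $1+\delta$. At these points $g\ge c\delta^2$. Hence, at each point, some weighted component is at least $(c\delta^2-\varepsilon)/N$.

Two of the points share such a component. By log-concavity, the same lower bound holds on the chord joining them. This chord meets the unit circle, because
$$
(1+\delta)\cos\frac{\pi}{N+1}\le(1+\delta)(1-2\delta)\le1 .
$$
On the unit circle $g=0$, so every weighted component is at most $\varepsilon$ there. Thus $c\delta^2-\varepsilon\le N\varepsilon$, that is, $\varepsilon\ge c(N+1)^{-5}$. ∎

## 8. Conclusion

For Lévy kernels, an explicit nonnegative mixture with a common variance attains the best worst-case order available to any Gaussian sum. The reason is that these laws are exponentially close to laws with a Gaussian factor as wide, up to constants, as the assumed Fourier decay permits. Without infinite divisibility, the simplex constraint can raise the size from three terms to a power of $1/\varepsilon$.

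We have not optimized the constants, and the admissible value of $\tau_*$ given by the proof is conservative. We also leave open the exact order for individual models, such as the 2D Kou law, when the covariances are free.

## Appendix A. Proof of Lemma 3.3

Let $\xi_0=T/4$ and $\Lambda(z)=\log\cosh z-z^2/4$. On the rectangle $|\mathrm{Re}\,z|\le\xi_0$, $|\mathrm{Im}\,z|\le T$, the function $\Lambda$ is analytic and
$$
|\Lambda''(z)-\tfrac12|=|\tanh z|^2\le\tan^2|z|\le\tfrac1{10}.
$$
Since $\Lambda(0)=\Lambda'(0)=0$, Taylor's formula gives, for $0\le\xi\le\xi_0$ and $|t|\le T$,
$$
0\le\Lambda(\xi)\le\tfrac3{10}\xi^2,\qquad
\tfrac15\xi^2\le\xi\Lambda'(\xi)-\Lambda(\xi)\le\tfrac3{10}\xi^2,\qquad
\mathrm{Re}\,\Lambda(\xi+it)\le\Lambda(\xi)-\tfrac15t^2. \tag{A.1}
$$

Define
$$
H(t)=e^{m\Lambda(it)}=e^{mt^2/4}\cos^mt,\qquad w(x)=\frac1{2T}\int_{-T}^TH(t)e^{-itx}\,dt .
$$
Both functions are real and even. For $x\ge0$, move the contour for $e^{m\Lambda(z)-zx}$ from $\mathrm{Re}\,z=0$ to $\mathrm{Re}\,z=\xi\in[0,\xi_0]$. By (A.1), the integrand has modulus at most $e^{-mT^2/6}$ on the two horizontal sides. Hence, uniformly in $x$ and $\xi$,
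$$
w(x)=\frac{e^{m\Lambda(\xi)-\xi x}}{2T}\,J+O(e^{-mT^2/6}),\qquad
J=\int_{-T}^Te^{m(\Lambda(\xi+it)-\Lambda(\xi))-itx}\,dt. \tag{A.2}
$$

*Central range.* Let $0\le x\le x_*:=m\Lambda'(\xi_0)$, and choose $\xi$ with $m\Lambda'(\xi)=x$. After the substitution $t=s/\sqrt m$, the exponent in $J$ is $-\Lambda''(\xi)s^2/2+O(|s|^3/\sqrt m)$. The integrand is dominated by $e^{-s^2/5}$. Therefore $\sqrt m\,J\to(2\pi/\Lambda''(\xi))^{1/2}$ uniformly in $\xi$.

By (A.1), $e^{m\Lambda(\xi)-\xi x}\ge e^{-mT^2/50}$, so the first term in (A.2) dominates the second. Thus $w>0$ on $[-x_*,x_*]$ for all large $m$.

*Outer range.* For $x>x_*$, take $\xi=\xi_0$. Since $|J|\le2T$, (A.1) and (A.2) give $|w(x)|\le Ce^{-cm}$.

*Fourier series.* The Fourier coefficients of $H$ on $[-T,T]$ are $w(x_k)$, where $x_k=\pi k/T$. We have $H(T)=H(-T)$, $|H'|\le Cm$ and $|H''|\le Cm^2$. Two integrations by parts give $|w(x_k)|\le Cm^2/k^2$ for $k\ne0$. Hence $H(t)=\sum_kw(x_k)e^{itx_k}$ on $[-T,T]$, and
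$$
\sum_{|x_k|>x_*}|w(x_k)|\le C\sum_{k\ge1}\min\{e^{-cm},m^2k^{-2}\}\le Cm\,e^{-cm/2}.
$$

For large $m$, the measure $\sum_{|x_k|\le x_*}w(x_k)\delta_{x_k}$ is positive, and its transform is exponentially close to $H$ on $[-T,T]$. In particular, its mass is exponentially close to $H(0)=1$. Normalize it to obtain $\pi_m$, and multiply the estimate by $e^{-mt^2/4}\le1$. For the finitely many remaining $m$, take $\pi_m=\delta_0$ and enlarge $C$. ∎

## Appendix B. Proof of Lemma 4.1

Take $\sigma=\sigma_n$ and $\rho=\rho_n$ from Corollary 3.5. Then $\sigma^2\Omega^2=\sigma_*^2n$ and $\sigma\le\sigma_*$. Put
$$
s^2=\sigma^2-\tau^2\in[\sigma^2/2,\sigma^2],\qquad a=\pi/\Omega,\qquad v=\phi_s*\rho,\qquad V=\mathfrak Fv,
$$
and define $v_k=a^dv(ak)\ge0$ for $k\in\mathbb Z^d$.

*Factorization term.* Corollary 3.5 gives $|G-e^{-\tau^2|\eta|^2/2}V|\le Ce^{-c_1n}$. For $|\eta|_\infty\le\Omega$, we have $\tau^2|\eta|^2\le d\tau_*^2n\le c_1n$. Hence
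$$
|G(\eta)e^{\tau^2|\eta|^2/2}-V(\eta)|\le Ce^{-c_1n/2}.
$$

*Aliasing term.* Apply Poisson summation to each translate of $\phi_s$, and integrate against $\rho$. This gives
$$
\sum_{k\in\mathbb Z^d}v_ke^{i\eta\cdot ak}=\sum_{j\in\mathbb Z^d}V(\eta+2\Omega j).
$$
If $|\eta|_\infty\le\Omega$, then $|\eta+2\Omega j|\ge\Omega|j|$. The terms with $j\ne0$ therefore contribute at most
$$
\sum_{j\ne0}e^{-\sigma_*^2n|j|^2/4}\le Ce^{-cn}.
$$

*Truncation term.* Let $R=n^{1/\gamma}\ge n$. A Gaussian centred outside a ball puts at least half of its mass outside that ball. By Corollary 3.5 and (L3),
$$
\rho(|y|>R)\le2\int_{|y|>R}\phi_\sigma*\rho\le Ce^{-cn}.
$$
Poisson summation also gives, for all $y$ and all $t\ge s$,
$$
a^d\sum_{k\in\mathbb Z^d}\phi_t(ak-y)\le\sum_{j\in\mathbb Z^d}e^{-2t^2\Omega^2|j|^2}\le C .
$$
If $|y|\le R$ and $k\notin\mathcal I$, then $|ak-y|\ge aq-R\ge2R$. In that case,
$$
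\phi_s(ak-y)\le2^{d/2}e^{-R^2/s^2}\phi_{\sqrt2s}(ak-y).
$$
Splitting the $\rho$-integral at $|y|=R$, we obtain
$$
\sum_{k\notin\mathcal I}v_k\le C\rho(|y|>R)+Ce^{-n^2/\sigma_*^2}\le Ce^{-cn}.
$$
Since $\mu_k=ak$, the three estimates add up to (4.2). ∎

## Appendix C. Proof of Proposition 5.3

*Random jumps.* For integers $n\ge n_0$, let $q_n=\lceil n^{1/\alpha+1/\gamma}\rceil$ and $J_n=\{0,\dots,q_n-1\}^d$. For $k,l\in J_n$, put
$$
y_{n,l}=n^{-1/\alpha}l,\qquad \eta_{n,k}=2\pi n^{1/\alpha}k/q_n .
$$
Then $|y_{n,l}|^\gamma\le\sqrt d\,n$ and $|\eta_{n,k}|^\alpha\le Cn$.

Let $K=\lambda\sqrt d+1$. Choose the intensities $a_{n,l}$, for $l\in J_n\setminus\{0\}$, independently and uniformly from $[0,e^{-Kn}]$. Every realization satisfies
$$
\sum_{n,l}a_{n,l}\,e^{\lambda|y_{n,l}|^\gamma}\le\sum_{n\ge n_0}q_n^de^{-n}\le\tfrac14 \tag{C.1}
$$
if $n_0$ is large. Increasing $n_0$ makes this sum as small as desired.

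Let $\Pi_a$ be the compound Poisson law with Lévy measure $\sum_{n,l}a_{n,l}\delta_{y_{n,l}}$. With $G_0=\mathfrak Fg_0$, the density $g_a=g_0*\Pi_a$ has CF
$$
G_a=G_0\exp\Big(\sum_n\Psi_n\Big),\qquad \Psi_n(\eta)=\sum_{l\ne0}a_{n,l}\big(e^{i\eta\cdot y_{n,l}}-1\big).
$$
It is infinitely divisible, and $e^{-1/2}|G_0|\le|G_a|\le|G_0|$. By (C.1) and the subadditivity of $t\mapsto t^\gamma$, we have $\int e^{\lambda|y|^\gamma}d\Pi_a\le e^{1/4}$. Thus $g_a$ satisfies (L1)–(L4). Since $G_0$ has no zeros, there is also a nonrandom $K'>0$ with
$$
|G_a(\eta_{n,k})|\ge e^{-K'n}\qquad\text{for all }a,\ n\ge n_0,\ k\in J_n. \tag{C.2}
$$

*Recovering the intensities.* Let $B=2(K+K'+1)$ and $\delta=e^{-Bn}$. Suppose that $a$ and $a'$ differ only at level $n$, and that $|G_a-G_{a'}|\le4\delta$ at every $\eta_{n,k}$. Let $z_k$ be the difference between the corresponding values of $\Psi_n(\eta_{n,k})$.

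By (C.1), $|z_k|\le\frac12$. By (C.2), $|e^{z_k}-1|\le4\delta e^{K'n}$. Hence $|z_k|\le8\delta e^{K'n}$. For $l\ne0$, discrete Fourier inversion gives
$$
|a_{n,l}-a'_{n,l}|=\Big|q_n^{-d}\sum_{k\in J_n}z_k\,e^{-2\pi ik\cdot l/q_n}\Big|\le8\delta e^{K'n}. \tag{C.3}
$$

*Counting.* Put $P_n=q_n^d-1$ and $N_n=\lfloor P_n/(8D)\rfloor$. Let $E_n$ be the event that some Gaussian sum $\widehat g$ of size $N_n$ satisfies $|G_a-\mathfrak F\widehat g|<\delta$ at every $\eta_{n,k}$. This is an open condition on finitely many values of $G_a$, so $E_n$ is measurable.

For large $n$, Lemma 5.2 covers the sample vectors of all such sums by at most $\delta^{-2DN_n}\le\delta^{-P_n/4}$ sets of diameter at most $2\delta$. Condition on all levels other than $n$. By (C.3), the level-$n$ intensities fitted by any one covering set lie in a cube of side $8\delta e^{K'n}$. For $n\ge3$, this cube has probability at most
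$$
\big(8\delta e^{(K+K')n}\big)^{P_n}\le\delta^{P_n/2}.
$$
Thus $\mathbb P(E_n)\le\delta^{P_n/4}$ for large $n$, and these bounds are summable. By the Borel–Cantelli lemma, we can fix a realization $a$ for which only finitely many $E_n$ occur.

Given a small $\varepsilon$, let $n$ be the largest integer with $C\varepsilon^{2/(d+2)}<e^{-Bn}$, where $C$ is the constant of Lemma 5.1 for $g_a$. Then $n\ge c\log(1/\varepsilon)$. If $N_p^\pm(g_a,\varepsilon)\le N_n$, that lemma would make $E_n$ occur. Therefore
$$
N_p^\pm(g_a,\varepsilon)>N_n\ge c\,n^{d/\alpha+d/\gamma}.\qquad∎
$$

## Appendix D. Proof of Corollary 6.2

*Weighted kernel error.* Write the $L_1$ bound of Theorem 4.2 as $\|g-\widehat g_n\|_1\le Ce^{-c_2n}$, and set $t=c_2n/(2p)$. Let $f$ be the sum of the terms of $\widehat g_n$ with $|\mu_k|\le t$. The omitted weight is at most $2\int_{|y|>t}\widehat g_n\le Ce^{-cn}$.

Since $\omega(y)\le3e^{|y|}$ and $f\le\widehat g_n$,
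$$
\int_{|y|\le2t}\omega^pf\le\int\omega^pg+Ce^{2pt-c_2n}\le C .
$$
If $|y|>2t$ and $|\mu_k|\le t$, then $|y|\le2|y-\mu_k|$. As $\tau\le\tau_*$, this gives
$$
\int_{|y|>2t}\omega^pf\le3^p\int e^{2p|z|}\phi_\tau(z)\,dz\le C .
$$
For large $n$, the mixture $\widehat g=f/\int f$ therefore satisfies $\int\omega^p\widehat g\le C$ and $\|g-\widehat g\|_1\le Ce^{-cn}$. By Hölder's inequality,
$$
\int\omega\,|g-\widehat g|\le\Big(\int\omega^p(g+\widehat g)\Big)^{1/p}\|g-\widehat g\|_1^{1-1/p}\le Ce^{-cn}. \tag{D.1}
$$

*Value error.* The wealth recursion gives $1+W_{m+1}\le C(1+W_m)\,\omega(Y_m)$. For each policy, $W_M$ is thus a function of the increments satisfying $0\le W_M\le C\prod_m\omega(Y_m)$. In particular, $\mathbb EW_M\le C$ under both kernels, uniformly over policies and $n$.

The reward equals $W_M\ge0$ at $w=0$, and it never exceeds
$$
(1+\zeta/\chi)W_M-\zeta(1/\chi-1)\,w .
$$
As in [5, Appendix A], both outer suprema can therefore be restricted to one bounded interval of $w$. On that interval, the reward has modulus at most $C\prod_m\omega(Y_m)$.

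Replace the $M$ increment densities one at a time. By (D.1), the expected reward changes by at most $Ce^{-cn}$, uniformly over policies and $w$. Taking suprema and $n=\lceil C\log(1/\varepsilon)\rceil$ completes the proof. ∎
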